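# Constant Depth Circuits, Fourier Tails, and the Last Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linial, Mansour, and Nisan proved that a function computed by a circuit of depth $d$ and size $M$ has Fourier weight at most $2M2^{-t^{1/d}/20}$ above level $t$. We give a short, self-contained proof with the same constants. The switching lemma is replaced by a recurrence for the number of queries that a natural algorithm makes on a random input. The recurrence comes from undoing only the last step of the algorithm, so no path is encoded and no conditioning is carried through an induction.

The same step also gives short proofs of the switching lemma and of Tal's optimal tail bound.

## 1. Introduction

Random restrictions have been the basic tool for constant depth circuits since the lower bounds for parity [1, 3, 4]. Linial, Mansour, and Nisan [10] used them to show that the Fourier spectrum of such a circuit lies almost entirely on small sets. Their results on learning, sensitivity, and pseudorandomness all follow from one inequality.

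**MAIN LEMMA** [10]. *If $f:\{0,1\}^n\to\{-1,1\}$ has a circuit of depth $d$ and size $M$, then for every $t\ge 0$,*

$$\sum_{|S|>t}\hat f(S)^2\le 2M\,2^{-t^{1/d}/20}.$$

The difficulty lies in Håstad's switching lemma [4], which [10] quotes without proof. Håstad proves it by induction on a stronger statement, conditioned on an arbitrary function being forced to 1. Razborov [14] chooses a long path in a decision tree, encodes all the terms met along it, and recovers them one by one with a decoding procedure (see [2, 17]). Rossman [15] gives an entropy version. The shortest complete route to the Main Lemma that we know uses Razborov's argument in the weighted form of Thapen [17]. A recent analytic approach to quantum circuits [7] avoids switching, but its exponent deteriorates exponentially with the depth.

Our proof rests on one observation. Hide a random set of variables of a random input, and search a list for the first satisfied term, reading hidden variables when necessary. Take the *last* term at which anything is read. Make the variables read there visible, and set them to satisfy that term. The result is another instance of the same experiment, with fewer reads, and the term is recognizable as the place where the new search stops. This gives a recurrence for the distribution of the number of reads. There is no path to choose or truncate, no code, no decoding loop, and no strengthened induction hypothesis.

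The rest is a union bound over the gates and one use of Parseval's identity. We do not level the circuit, treat its bottom fanin separately, or compute Fourier transforms of restricted functions.

Several ingredients are borrowed. The search is the usual canonical decision tree. Satisfying a term in order to recognize it is Razborov's idea [14], and the comparison of weights is as in [17]. Random paths and random completions appear in the switching lemmas of [12] and [8]. Gate-by-gate approximation goes back to [13], and Lemmas 2 and 3 are streamlined forms of steps in [10].

The closest arguments we know are two recent ones. OpenAI [11, Section 3] counts sequences of violated clauses backwards. Chukhin (see [9, Lemma 3.1]) compares restrictions one clause at a time. Both meet essentially the sum in our inequality (1). They express a restricted CNF as a signed combination of narrow CNFs, and [9] still uses Håstad's lemmas for the other layers of the circuit. What we believe to be new is the last-step recurrence for the query count, which yields decision trees and so serves at every layer.

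Section 2 fixes notation, and Section 3 contains the whole proof of the Main Lemma. Section 4 recalls how learnability follows. Section 5 derives the switching lemma and Tal's bound [16].

## 2. Notation

**2.1. FOURIER TRANSFORM.** Boolean functions map $\{0,1\}^n$ to $\{-1,1\}$. For $S\subseteq[n]$ and a real function $\phi$ on the cube, put $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat\phi(S)=E[\phi\chi_S]$. Parseval's identity reads $\sum_S\hat\phi(S)^2=E[\phi^2]$.

**2.2. CIRCUITS.** A circuit is built from literals by AND and OR gates of unbounded fanin, all of which lead to the output gate. Its size is the number of gates. Literals have *height* 0, and the height of a gate is one more than the largest height of its inputs. The depth is the height of the output gate. The *neutral value* of a gate is "true" for AND and "false" for OR. A gate takes its neutral value exactly when all its inputs take that value.

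**2.3. HIDDEN VARIABLES.** A subset $R$ of a set is *$p$-random* if it contains each element independently with probability $p$. We think of the variables in $R$ as hidden.

A function $\phi$ has *$R$-cost at most $s$* if, for every setting of the variables outside $R$, it has a decision tree of depth at most $s$ on the variables in $R$. Shrinking $R$ cannot increase the cost.

An *estimate* of a Boolean function $f$ is a function $\tilde f$ with $\tilde f(x)\in\{f(x),0\}$ for all $x$. The value 0 means "don't know."

**2.4. MISCELLANEOUS.** A *term* is a conjunction, possibly empty, of literals on distinct variables. A list of terms has *width $w$*, for a real $w\ge1$, if each term has at most $w$ literals. A random input $x$ is always uniform and independent of all other random choices. Logarithms written $\log$ are to base 2.

## 3. Main Lemma

Fix an ordered list of terms. Given $x$ and $R$, the *scan* of the list starts out knowing the variables outside $R$, and treats the terms in order.

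- If a known variable falsifies the term, the term is *skipped*.
- Otherwise the term is *opened*: all its unknown variables, if any, are read and become known. If the term is satisfied, the scan stops.

Whatever $R$ is, the scan stops at the first term that $x$ satisfies, if there is one. Let $N(x,R)$ be the number of variables it reads.

**LEMMA 1.** *Let the list have width $w$, let $R$ be $p$-random with $0<p<1$, and put $\lambda=3pw/(1-p)$. Then for every integer $k\ge0$,*

$$\Pr_{x,R}[N\ge k]\le\lambda^k.$$

**PROOF.** We may assume $\lambda\le1$. The bound then holds for all integers $k\le0$, and we use induction on $k$.

Suppose $N(x,R)\ge k\ge1$. Let $T$ be the last term at which the scan reads something, let $Y$ be the set of variables read there, and let $y=|Y|\ge 1$. Put $R'=R\setminus Y$, and obtain $x'$ from $x$ by setting the variables of $Y$ to satisfy their literals in $T$.

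Before $T$, the scan of $(x',R')$ behaves exactly like that of $(x,R)$. Indeed, a skipped term is still falsified by the same known variable, and an opened term contains no variable of $Y$, since that variable would have been read then. When the new scan reaches $T$, all variables of $T$ are known and satisfy it. Therefore

$$N(x',R')\ge k-y,\qquad\text{and $T$ is the first term satisfied by $x'$.}$$

In particular, $x'$ determines $T$. For a given $y$, a pair $(x',R')$ thus arises from at most $(w^y/y!)\,2^y$ pairs $(x,R)$: choose $Y$ within $T$, and choose its old values. Each of these pairs is $(p/(1-p))^y$ times as likely as $(x',R')$. Hence

$$\Pr[N\ge k]\le\sum_{y\ge1}\frac1{y!}\Big(\frac{2pw}{1-p}\Big)^y\Pr[N\ge k-y].\tag{1}$$

By induction, the right side is at most $\sum_{y\ge1}(2\lambda/3)^y\lambda^{k-y}/y!=(e^{2/3}-1)\lambda^k<\lambda^k$. □

If $p=1/(7w)$, then $\lambda\le1/2$, so $\Pr[N>s]\le2^{-s}$ for every real $s\ge0$. We apply this once at each gate.

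**LEMMA 2.** *Let $f$ have a circuit of depth $d$ and size $M$. Let $s\ge1$ and $p=1/(7^ds^{d-1})$. There is a random pair $(R,\tilde f)$ such that $R$ is $p$-random, $\tilde f$ is an estimate of $f$ of $R$-cost at most $s$, and*

$$\Pr[\tilde f(x)=0]\le M2^{-s}.$$

**PROOF.** Put $w_1=1$ and $w_h=s$ for $h>1$. Let $R_0=[n]$, and let $R_h$ be a $1/(7w_h)$-random subset of $R_{h-1}$. Then $R=R_d$ is $p$-random.

A literal is its own estimate. For each gate $g$ of height $h$, we construct an estimate $\tilde g$ of $R_h$-cost at most $s$, determined by $R_1,\dots,R_h$.

Fix $R_1,\dots,R_{h-1}$ and the values of the variables outside $R_{h-1}$. By induction, the estimates of the inputs of $g$ now have decision trees of depth at most $w_h$. Let $e$ be the neutral value of $g$. List, as terms and in any fixed order, all root-to-leaf paths of these trees whose label is not $e$. Scan this list with hidden set $R_h$. If the scan needs more than $s$ reads, abandon it, say that $g$ *overflows*, and put $\tilde g(x)=0$. Otherwise let $\tilde g(x)$ be the label of the path found, or $e$ if none is found.

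The $R_h$-cost of $\tilde g$ is at most $s$. It is an estimate of $g$, because a path labeled $-e$ exhibits an input equal to $-e$, and if no path is found then all inputs equal $e$. The list does not depend on $R_h$ or on the values of the variables in $R_{h-1}$. So by Lemma 1, $g$ overflows with probability at most $2^{-s}$.

Finally, $\tilde g(x)=0$ only if $g$ overflows or the estimate of one of its inputs is 0. Hence $\tilde f(x)=0$ only if one of the $M$ gates overflows. □

It remains to pass from estimates to the spectrum.

**LEMMA 3.** *Let $(R,\tilde f)$ be a random pair in which $R$ is $p$-random and $\tilde f$ is an estimate of $f$ of $R$-cost at most $s$. If $s\ge1$ and $pt\ge20s/7$, then*

$$\sum_{|S|>t}\hat f(S)^2\le2\Pr[\tilde f(x)=0].$$

**PROOF.** Fix $(R,\tilde f)$. The cube splits into subcubes on which $\tilde f$ is constant, each fixing at most $s$ variables of $R$. If $|S\cap R|>s$, then $\chi_S$ averages to zero on each of them, so $f$ and $f-\tilde f$ have the same coefficient at $S$. By Parseval's identity,

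$$\sum_{|S\cap R|>s}\hat f(S)^2\le E_x\big[(f-\tilde f)^2\big]=\Pr_x[\tilde f(x)=0].$$

Now average over $(R,\tilde f)$. Each $S$ with $|S|>t$ appears on the left with probability at least $1/2$, because Markov's inequality and $e^{10/7}>4$ give

$$\Pr[|S\cap R|\le s]\le2^sE\big[2^{-|S\cap R|}\big]=2^s(1-p/2)^{|S|}\le2^se^{-10s/7}\le2^{-s}\le\tfrac12.\qquad\square$$

**LEMMA 4 (MAIN LEMMA).** *If $f$ has a circuit of depth $d$ and size $M$, then $\sum_{|S|>t}\hat f(S)^2\le2M2^{-t^{1/d}/20}$ for every $t\ge0$.*

**PROOF.** Put $s=t^{1/d}/20$. If $s<1$, the bound exceeds $1=\sum_S\hat f(S)^2$. Otherwise take the pair given by Lemma 2. Since $pt=(20/7)^ds\ge20s/7$, Lemma 3 bounds the sum by $2M2^{-s}$. □

## 4. Learning Constant Depth Circuits

For completeness we recall the learning theorem of [10]. The deduction is theirs. Given $0<\epsilon,\delta<1$, put $k=(20\log(4M/\epsilon))^d$, and let $K\le(n+1)^k$ be the number of sets of size at most $k$.

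Draw $m=\lceil(4K/\epsilon)\ln(2K/\delta)\rceil$ uniform examples $(x,f(x))$. For $|S|\le k$, let $\alpha_S$ be the sample mean of $f\chi_S$. Predict with the sign of $g=\sum_{|S|\le k}\alpha_S\chi_S$.

**THEOREM 1** [10]. *If $f$ has a circuit of depth $d$ and size $M$, then with probability at least $1-\delta$ the prediction is wrong on at most an $\epsilon$ fraction of the cube.*

**PROOF.** By Hoeffding's inequality, the mean of $m$ independent $\pm1$ variables deviates from its expectation by more than $\eta$ with probability at most $2e^{-m\eta^2/2}$. So with probability at least $1-\delta$, all $K$ sets satisfy $(\alpha_S-\hat f(S))^2\le\epsilon/(2K)$. By the Main Lemma, the larger sets carry weight at most $\epsilon/2$. Thus $E[(f-g)^2]\le\epsilon$, while $(f-g)^2\ge1$ wherever the prediction is wrong. □

## 5. Further Corollaries

Nothing in this section is needed for the Main Lemma.

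**5.1. THE SWITCHING LEMMA.** A random restriction with parameter $p$ leaves a $p$-random set $R$ free and fixes the other variables uniformly. Lemma 1 gives Håstad's lemma, with 7 in place of his constant 5.

**COROLLARY 1.** *After a random restriction with parameter $p$, a DNF of width $w$ requires decision tree depth at least $k$ with probability at most $(7pw)^k$, for every integer $k\ge 0$.*

**PROOF.** We may assume $0<p<1/7$. The scan is a decision tree for the restricted DNF. If it has a path of length at least $k$, a random input follows the first $k$ edges of that path with probability $2^{-k}$. So the probability in question is at most $2^k\Pr[N\ge k]\le(6pw/(1-p))^k\le(7pw)^k$. □

**5.2. THE OPTIMAL TAIL BOUND.** Tal [16] sharpened the Main Lemma using Håstad's multi-switching lemma [5] (see also [6]). We take from [5] the idea of reading a few variables on behalf of all the gates in a layer. The analysis again undoes the last step.

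**LEMMA 5.** *Consider $m\ge1$ lists of width $w$, and let $R$ be $p$-random with $p=1/(41w)$. There is a query procedure that, knowing $R$ and the variables outside it, reads $U(x,R)$ hidden variables, where $E[2^U]\le2$. After it ends, the scan of any one list needs at most $\log(4m)$ further reads, whatever the values of the unread variables.*

**PROOF.** A *trial* consists of one of the lists and a string $a\in\{0,1\}^n$. To perform it, scan the list starting from the currently known values, answering every read from $a$. Then discard these answers and read the true values of the same variables, which become known.

As long as some trial would read more than $\log(4m)$ variables, the procedure performs the first such trial in a fixed order. This choice depends only on known values. The final assertion holds by the stopping rule, so it remains to bound $E[2^U]$.

First fix any sequence of trials in advance, and perform them regardless of their lengths. Let $N_r$ be the number of variables read by the first $r$ trials, and put $Z_r=E[8^{N_r}]$. The pairs $(x,R)$ on which trial $r$ reads nothing contribute at most $Z_{r-1}$ to $Z_r$.

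For any other pair, form $(x',R')$ as in Lemma 1, from the last term $T$ at which trial $r$ reads and the set $Y$ read there. No term opened earlier, in this or a previous trial, contains a variable of $Y$, and skipped terms are still skipped. So the new run is unchanged until trial $r$ reaches $T$, where it stops. Thus $(x',R')$ determines $T$, and $N_r$ has dropped by $|Y|$. Counting as in (1),

$$Z_r\le Z_{r-1}+\sum_{y\ge1}\frac1{y!}\Big(\frac{16pw}{1-p}\Big)^yZ_r\le Z_{r-1}+(e^{2/5}-1)Z_r\le Z_{r-1}+\tfrac12Z_r .$$

Since $Z_0=1$, we get $Z_r\le2^r$.

Now let $A_r$ be the event that the procedure performs exactly $r$ trials. For $(x,R)\in A_r$, a uniformly random sequence of $r$ trials uses the same lists and answers as the procedure with probability $m^{-r}2^{-U}$, and in that case $N_r=U$. Averaging $Z_r\le2^r$ over all sequences therefore gives $E[1_{A_r}4^U]\le(2m)^r$. On $A_r$ we have $2^U\ge(4m)^r$, so $E[1_{A_r}2^U]\le2^{-r}$. Sum over $r\ge0$. □

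**THEOREM 2** (Tal [16], up to constants). *If $f$ has a circuit of depth $d$ and size $M$, then for every $t\ge0$,*

$$\sum_{|S|>t}\hat f(S)^2\le2^{d+3-s},\qquad\text{where } s=\frac{t}{123\,(41\log(4M))^{d-1}}.$$

**PROOF.** We may assume $s\ge1$. Put $w_1=1$ and $w_h=\log(4M)$ for $h>1$. Let $R_0=[n]$, and let $R_h$ be a $1/(41w_h)$-random subset of $R_{h-1}$. Then $R=R_d$ is $p$-random with $pt=3s$.

We evaluate $f$ in $d$ stages, starting with no variable known. Before stage $h$, every literal and every gate of height less than $h$ has a decision tree of depth at most $w_h$ on the unknown variables. From these trees, form a list for each gate of height $h$, as in Lemma 2. Read all unknown variables outside $R_h$. Then apply Lemma 5 to these lists, reading $U_h$ more variables. This restores the invariant for the next stage.

Given the history before stage $h$, the unknown variables are uniform, and each lies in $R_h$ independently with probability $1/(41w_h)$. So the conditional expectation of $2^{U_h}$ is at most 2. Stage $d$ has a single list, so two further reads determine $f(x)$.

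At most $V=U_1+\dots+U_d+2$ variables of $R$ are read in all, and $E[2^V]\le2^{d+2}$. Abandon the evaluation, with output 0, if it needs more than $s$ variables of $R$. This gives an estimate of $R$-cost at most $s$, which vanishes with probability at most $2^{d+2-s}$ by Markov's inequality. Apply Lemma 3. □

The tail is at most 1, so it is at most its own $(d+3)$rd root. Theorem 2 therefore also bounds it by $2\cdot2^{-s/(d+3)}$, which is the form given in [16].
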